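\documentclass[11pt,letterpaper,abstract=true]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm,bm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\pot}{\operatorname{pot}}

\title{A Rounding-Free FPT Algorithm for Integer Cone Optimization with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Jansen, Ohnesorge, and Schumacher: integer cone optimization with convex costs, $\tau$ generator types, $d$ integer coordinates, and any number of continuous coordinates has a deterministic algorithm with running time
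\[
  2^{\tau\log(\tau+1)\,2^{O(d)}}\cdot|I|^{O(1)}.
\]
As in earlier work, we allow fractional multiplicities and require only that the sum over each residue class be integral. We show that this relaxation needs no rounding. Once ties are broken by a quadratic potential, the optimum has at most one generator in each class, with an integer multiplicity, and its integer coordinates are obtained by a division. For each choice of classes, the relaxation is a slice of a single polyhedral cone, so one separation oracle suffices.

The proof also lowers the number of distinct generators per type from $2^{2d+1}$ to $2^d$, which is best possible.
\end{abstract}

{\small\noindent\textbf{Keywords.} Integer cones, parameterized algorithms, exact relaxations.}

\section{Introduction}

Many packing and scheduling problems ask for a multiset of local patterns whose sum meets a global demand. In the \emph{Cone and Polytope Intersection} problem, the patterns, or \emph{generators}, are the lattice points of a rational polytope $P\subseteq\R^d$. The question is whether some nonnegative integer combination of them lies in a rational polyhedron $Q$. High-multiplicity bin packing is the best-known special case.

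Eisenbrand and Shmonin~\cite{ES06} showed by a parity argument that $2^d$ distinct generators always suffice. Goemans and Rothvoss~\cite{GR20} solved the problem in polynomial time for fixed $d$, and Jansen and Klein~\cite{JK20} gave a fixed-parameter (FPT) algorithm that takes the number of vertices of the integer hull as an additional parameter. Koana and Kumabe~\cite{KK26} then proved that bin packing is FPT in $d$ alone. Jansen, Ohnesorge, and Schumacher~\cite{JOS26} improved the dependence on $d$ to $2^{2^{O(d)}}$, matching the conditional lower bounds of~\cite{KLM24,JOP26}, and extended the result to the following problem.

Let $d\ge1$ and $k\ge0$. For each \emph{type} $t\in[\tau]$, we are given a rational polytope $P^{(t)}\subseteq\R^{d+k}$, described by inequalities, and a rational polynomial $f^{(t)}$ in $d$ variables, in dense encoding. The polynomial is convex on the projection $P^{(t)}_{\mathrm x}$ of $P^{(t)}$ onto the first $d$ coordinates. A \emph{generator} is a triple $g=(t_g,\bm x_g,\bm u_g)$ with $(\bm x_g,\bm u_g)\in P^{(t_g)}\cap(\Z^d\times\R^k)$. Finitely supported multiplicities $\lambda_g$ determine the aggregate and count of each type,
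\[
  (\bm y^{(t)},\bm v^{(t)},N^{(t)})\coloneqq\sum_{g:\,t_g=t}\lambda_g\,(\bm x_g,\bm u_g,1).
\]
For rational polyhedra $Q\subseteq\R^{d+k}$ and $\mathcal A\subseteq\R^{\tau(d+k+1)}$, the problem is
\begin{equation}\label{eq:main}\tag{$\clubsuit$}
\begin{aligned}
  \min\quad & \sum_g\lambda_g f^{(t_g)}(\bm x_g)\\
  \text{s.t.}\quad & \sum_{t=1}^\tau(\bm y^{(t)},\bm v^{(t)})\in Q,\qquad
  \bigl((\bm y^{(t)},\bm v^{(t)},N^{(t)})\bigr)_{t=1}^\tau\in\mathcal A,\qquad
  \lambda_g\in\Z_{\ge0}.
\end{aligned}
\end{equation}
We write $|I|$ for the binary length of the whole input. Our contribution is a simpler proof of \cite[Theorem~1]{JOS26}, with $2^d$ in place of its support bound $2^{2d+1}$.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm for~\eqref{eq:main} with running time
\[
  2^{\tau\log(\tau+1)\,2^{O(d)}}\cdot|I|^{O(1)}.
\]
It recognizes infeasible and unbounded instances. On all other instances it outputs an optimal solution, given by rational generators, integer multiplicities, and the resulting aggregates. This solution has at most $2^d$ distinct generators of each type.
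\end{theorem}

\begin{remark}[The support bound is tight]
Take $\tau=1$ and $k=2^d$, and index the unit vectors of $\R^k$ by $\{0,1\}^d$. The only generators of $\operatorname{conv}\{(\bm x,\bm e_{\bm x}):\bm x\in\{0,1\}^d\}$ are its $2^d$ vertices, and $Q=\R^d\times\{1\}^k$ forces the use of all of them.
\end{remark}

\subsection{Algorithmic Ideas}

Following~\cite{KK26,JOS26}, we sort the generators into classes by type and by the residue of $\bm x$ modulo $2^d$. Multiplicities may be fractional, but within each class the weighted sum $(\bm z,n)$ of the vectors $(\bm x,1)$ must be integral. The earlier proofs show that such a sum can be decomposed into generators. In~\cite{JOS26} the decomposition is also computed, with control over its cost and support.

We instead choose the class sums so that there is nothing to decompose. Among the fractional solutions of least cost, we take one of least \emph{potential}, where a unit of weight on a generator contributes $1+\|\bm x\|_2^2$. Moving weight to its barycenter lowers the potential and does not raise the cost. For example, if $d=1$, weights $\frac12$ on the points $0$ and $2$ have the integral class sum $(1,1)$, but they lose to weight $1$ on the point $1$. Three applications of this move show that a minimizer is integral and has at most one generator in each class. That generator has integer coordinates $\bm z/n$ and multiplicity $n$.

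The algorithm therefore needs only the class sums, and it never needs a fractional solution itself. This lets us treat the class sums, the cost, the potential, and the side constraints as coordinates of one cone. After guessing the classes in use, we are left with a pure integer program in $\tau(d+1)2^d+2$ variables over a slice of that cone.

\subsection{Comparison with the Earlier Proof}

Several ingredients are inherited. The relaxation by residue classes, solved through a separation oracle, is due to Koana and Kumabe~\cite{KK26}. The midpoint exchange is that of Eisenbrand and Shmonin~\cite{ES06}. From~\cite{JOS26} we take the modulus $2^d$, the guessing of $2^d$ classes per type, and the averaging of $2^d$ congruent points. That paper also uses quadratic potentials, once for a fixed class sum and once for integral solutions. Combining pricing with the ellipsoid method for configuration LPs goes back to Karmarkar and Karp~\cite{KK82}.

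The new step is to minimize the potential over the whole relaxation, letting the class sums vary, and to make this minimization part of the integer program. Table~\ref{tab:comparison} lists the resulting changes to the proof. Apart from linear programming, we use only the three general tools in Section~\ref{sec:prelim}. No lemma of~\cite{KK26} or~\cite{JOS26} enters the proof of Theorem~\ref{thm:main}.

\begin{table}[htbp]
\caption{The parts of the two proofs.}\label{tab:comparison}
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.28\linewidth}@{}}
\toprule
Task & Proof in~\cite{JOS26} & This proof\\
\midrule
Correctness & Two support bounds and a decomposition lemma (Lemmas 5--7) & One exchange argument\\
Output & Perturbed LP, primal recovery, and rounding (Lemmas 5, 6) & Division and one explicit LP\\
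Separation & Oracles for cost envelopes, residue hulls, and a projection (Lemmas 5, 12, 13) & One oracle for a cone\\
Pricing & Discrete convic minimization (Section B.1) & One feasibility test per class\\
Large counts & Multiplicity bound and a second, homogeneous instance (Lemma 15, Section B.3) & Textbook size bound for integer programs\\
\bottomrule
\end{tabularx}
\end{table}

\section{Preliminaries}\label{sec:prelim}

After multiplying all costs by a common denominator of their coefficients, we may assume that each $f^{(t)}$ is integer-valued on $\Z^d$. We write the constraints from $Q$ and $\mathcal A$ as one system of $h$ rational inequalities,
\[
  \sum_{t=1}^\tau W^{(t)}(\bm y^{(t)},\bm v^{(t)},N^{(t)})\le\bm c .
\]
Cramer's rule gives an integer $M$ of polynomial length with $P^{(t)}\subseteq[-M,M]^{d+k}$ for all $t$. The \emph{fiber} of $(t,\bm x)\in[\tau]\times\Z^d$ is the polytope $\{\bm u:(\bm x,\bm u)\in P^{(t)}\}$. Only finitely many fibers are nonempty. For each of these, $\bm x$, $f^{(t)}(\bm x)$, and every vertex of the fiber have encoding length $|I|^{O(1)}$.

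A polyhedron has \emph{facet complexity} at most $\varphi$ if it is described by rational inequalities, each of encoding length at most $\varphi$. A \emph{strong separation oracle} for a convex set $K\subseteq\R^p$ takes $\bar{\bm\xi}\in\Q^p$. It confirms that $\bar{\bm\xi}\in K$ or outputs $\bm\pi\in\Q^p$ with $\langle\bm\pi,\bm\xi\rangle<\langle\bm\pi,\bar{\bm\xi}\rangle$ for all $\bm\xi\in K$.

In the statements below, $L$ bounds the length of the explicit input, in which $p$, $\varphi$, and $\nu$ are written in unary. Oracle answers have length polynomial in $L$ and the query length. Running times include writing the queries but exclude the oracle's own work. All algorithms are deterministic.

\begin{theorem}[Convex Integer Feasibility {\cite[Theorem~7.1.1]{Dad12}}]\label{thm:dadush}
Given $T\in\Z_{\ge1}$ and a strong separation oracle for a closed convex set $K\subseteq[-T,T]^p$, one can find a point of $K\cap\Z^p$, or decide that there is none, in time $2^{O(p\log(p+1))}L^{O(1)}$.
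\end{theorem}

A \emph{pricing oracle} for a cone $C\subseteq\R^p$ takes $\bm\pi\in\Z^p$. It outputs a rational $\bm a\in C$ with $\langle\bm\pi,\bm a\rangle<0$ or reports that there is none. Up to scaling, this is the strong violation problem of~\cite{GLS88} for $C$.

\begin{theorem}[Separation from Pricing {\cite[Lemma~6.2.4 and Theorem~6.4.9]{GLS88}}]\label{thm:gls}
Let $C\subseteq\R^p$ be a cone spanned by finitely many rational vectors, each of encoding length at most $\nu$. Then $C$ has facet complexity $(p+\nu)^{O(1)}$. Given $p$, $\nu$, and a pricing oracle for $C$, one can answer a strong separation query for $C$ in time polynomial in $L$ and the query length.
\end{theorem}

\begin{theorem}[Size of Integer Optima {\cite[Theorem~17.1 and its corollaries]{Sch86}}]\label{thm:size}
There is an absolute constant $\kappa\in\Z_{\ge1}$ with the following property. Let $K\subseteq\R^p$ be a polyhedron of facet complexity at most $\varphi$, and let $T\coloneqq2^{(p+\varphi)^\kappa}$. Every rational linear function with a finite infimum over $K\cap\Z^p$ attains it in $[-T,T]^p$. In particular, if $K$ contains an integer point, it contains one in this box.
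\end{theorem}

We combine Theorems~\ref{thm:dadush} and~\ref{thm:size} in the usual way.

\begin{corollary}[Integer Optimization]\label{cor:ip}
Given a strong separation oracle for a polyhedron $K\subseteq\R^p$, a bound $\varphi$ on its facet complexity, and $j\in[p]$, one can compute $\inf\{\xi_j:\bm\xi\in K\cap\Z^p\}\in\Z\cup\{\pm\infty\}$, and a minimizer if this value is finite, in time $2^{O(p\log(p+1))}L^{O(1)}$.
\end{corollary}
\begin{proof}
For $\beta\in\Z$, we can search for an integer point of $K\cap\{\xi_j\le\beta\}$ by intersecting this polyhedron with its box from Theorem~\ref{thm:size} and applying Theorem~\ref{thm:dadush}. Let $T$ be the bound of Theorem~\ref{thm:size} for $K$ itself. The infimum is $+\infty$ exactly when the search fails for $\beta=T$, and it is $-\infty$ exactly when the search succeeds for $\beta=-T-1$. Otherwise, binary search between these two values finds a minimizer.
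\end{proof}

\section{The Algorithm}

Put $m\coloneqq2^d$. A \emph{class} is a pair $\rho=(t,\bm r)\in[\tau]\times\{0,\dots,m-1\}^d$, and $G_\rho$ is the set of generators $g$ with $t_g=t$ and $\bm x_g\equiv\bm r\pmod m$. A \emph{weighting} $\bm\theta$ assigns real weights $\theta_g\ge0$ to the generators and has finite support. Its \emph{cost}, \emph{potential}, and \emph{class sums} are
\[
  \cost(\bm\theta)\coloneqq\sum_g\theta_gf^{(t_g)}(\bm x_g),\qquad
  \pot(\bm\theta)\coloneqq\sum_g\theta_g\bigl(1+\|\bm x_g\|_2^2\bigr),\qquad
  \bm s_\rho(\bm\theta)\coloneqq\sum_{g\in G_\rho}\theta_g(\bm x_g,1).
\]
We call $\bm\theta$ a \emph{relaxed solution} if
\begin{equation}\label{eq:relaxed}
  \sum_g\theta_gW^{(t_g)}(\bm x_g,\bm u_g,1)\le\bm c
  \qquad\text{and}\qquad
  \bm s_\rho(\bm\theta)\in\Z^{d+1}\quad\text{for every class }\rho.
\end{equation}
The feasible solutions of~\eqref{eq:main} are exactly the relaxed solutions with integer weights.

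\subsection{Showing That the Relaxation Is Exact}

We use a single operation. Let $\bm\mu\le\bm\theta$ be a nonzero weighting supported on one type $t$, and define its total weight and barycenter by
\[
  |\bm\mu|\coloneqq\sum_g\mu_g,\qquad
  (\bar{\bm x},\bar{\bm u})\coloneqq\frac1{|\bm\mu|}\sum_g\mu_g(\bm x_g,\bm u_g).
\]
If $\bar{\bm x}\in\Z^d$, then $\bar g=(t,\bar{\bm x},\bar{\bm u})$ is a generator, because $P^{(t)}$ is convex. In that case we can \emph{contract} $\bm\mu$: we subtract $\bm\mu$ from $\bm\theta$ and add weight $|\bm\mu|$ to $\bar g$. A contraction preserves the left-hand side of the inequality in~\eqref{eq:relaxed}. By Jensen's inequality, it does not increase the cost. It lowers the potential by
\begin{equation}\label{eq:drop}
  \sum_g\mu_g\|\bm x_g\|_2^2-|\bm\mu|\,\|\bar{\bm x}\|_2^2=\sum_g\mu_g\|\bm x_g-\bar{\bm x}\|_2^2 .
\end{equation}

A weighting is \emph{merged} if its support has at most one generator for each pair $(t,\bm x)$. We can merge any weighting by contracting all the weight on each such pair. This changes neither the cost, nor the potential, nor the class sums.

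\begin{lemma}[Exactness]\label{lem:exact}
Let $\gamma\in\Z$, and suppose that some relaxed solution has cost at most $\gamma$. Then the potential attains a minimum over the relaxed solutions of cost at most $\gamma$. Every merged minimizer has integer weights, and its support has at most one generator for each pair $(t,\bm x\bmod2)$.
\end{lemma}
\begin{proof}
It suffices to minimize over merged weightings. These are described by one weight and one point in each of the finitely many nonempty fibers. In these parameters, \eqref{eq:relaxed} and the cost bound are closed conditions, and the potential is continuous. The fibers are compact and no weight exceeds the potential, so the minimum is attained.

Let $\bm\theta$ be a merged minimizer. The quantity~\eqref{eq:drop} is positive whenever $\bm\mu\le\bm\theta$ is supported on two or more generators. Minimality therefore gives:
\begin{equation}\label{eq:star}\tag{$*$}
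  \text{No contraction involving two or more generators leaves all class sums integral.}
\end{equation}

\emph{Step 1: Each class has at most $m$ generators in the support.}
A residue class modulo $m$ splits into $2^d=m$ residue classes modulo $2m$. If a class had more than $m$ generators in the support, two of them would satisfy $\bm x_g\equiv\bm x_{g'}\pmod{2m}$. Their midpoint would then lie in the same class. Contracting weight $\min\{\theta_g,\theta_{g'}\}$ from each would change no class sum, contrary to~\eqref{eq:star}.

\emph{Step 2: All weights are integers.}
Fix a class $\rho=(t,\bm r)$. Let $\delta_g\coloneqq\theta_g-\lfloor\theta_g\rfloor$ for $g\in G_\rho$, and let $\delta_g\coloneqq0$ otherwise. Since $\bm s_\rho(\bm\theta)$ is integral, so are $\sum_g\delta_g\bm x_g$ and $|\bm\delta|$. Suppose that $|\bm\delta|\ge1$. We claim that there is a weighting $\bm\mu\le\bm\delta$ with
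\[
  |\bm\mu|=1\qquad\text{and}\qquad\bar{\bm x}=\sum_g\mu_g\bm x_g\in\Z^d .
\]
If $|\bm\delta|=1$, take $\bm\mu=\bm\delta$. If $|\bm\delta|\ge2$, round each $\delta_g$ down to a multiple of $1/m$. By Step~1, the total loss is less than $1$. Hence there is $\bm\mu\le\bm\delta$ with $|\bm\mu|=1$ and all $m\mu_g$ integral, and then
\[
  \bar{\bm x}=\bm r+\sum_{g\in G_\rho}(m\mu_g)\,\frac{\bm x_g-\bm r}{m}\in\Z^d .
\]
This proves the claim. Contracting $\bm\mu$ subtracts the integer vector $(\bar{\bm x},1)$ from $\bm s_\rho$ and adds it to the sum of the class containing $\bar g$. Since every $\mu_g$ is less than $1$, at least two generators are involved, contrary to~\eqref{eq:star}. Thus $\bm\delta=\bm0$.

\emph{Step 3: No parity occurs twice in a type.}
Suppose that two generators of one type in the support satisfy $\bm x_g\equiv\bm x_{g'}\pmod2$. By Step~2, we can contract one unit of weight from each. All weights remain integers, contrary to~\eqref{eq:star}.
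\end{proof}

\subsection{Describing the Relaxation by a Cone}

A \emph{candidate} is a set $\cR$ of classes containing exactly $m$ classes of each type. There are at most $(m^d)^{m\tau}=2^{\tau d^22^d}$ candidates. A merged minimizer from Lemma~\ref{lem:exact} has at most $m$ generators per type, so it is supported on the classes of some candidate.

Fix a candidate $\cR$. Its class sums form a vector $\bm s=(\bm s_\rho)_{\rho\in\cR}$ with $D\coloneqq\tau(d+1)m$ entries. For $\rho\in\cR$ and $g\in G_\rho$, let $\hat{\bm x}_g\in\Z^D$ have $(\bm x_g,1)$ in block $\rho$ and zeros elsewhere, and define the \emph{column}
\[
  \bm a_g\coloneqq\Bigl(\hat{\bm x}_g,\ \ f^{(t_g)}(\bm x_g),\ \ 1+\|\bm x_g\|_2^2,\ \ W^{(t_g)}(\bm x_g,\bm u_g,1)\Bigr)\in\R^{D+2+h}.
\]
Let $C_\cR$ be the cone spanned by these columns and by the last $2+h$ unit vectors, which act as slacks. Our integer programs are posed over its slice
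\[
  K_\cR\coloneqq\bigl\{(\bm s,\gamma,\sigma)\in\R^{D+2}:(\bm s,\gamma,\sigma,\bm c)\in C_\cR\bigr\}.
\]
By definition, an integer vector $(\bm s,\gamma,\sigma)$ lies in $K_\cR$ if and only if there is a relaxed solution $\bm\theta$, supported on the classes of $\cR$, with
\begin{equation}\label{eq:witness}
  (\bm s_\rho(\bm\theta))_{\rho\in\cR}=\bm s,\qquad\cost(\bm\theta)\le\gamma,\qquad\pot(\bm\theta)\le\sigma .
\end{equation}

\subsection{Separating over the Cone}

Pricing over $C_\cR$ reduces to the following problem, which we solve with standard tangent and Farkas cuts.

\begin{lemma}[Searching One Class]\label{lem:search}
Let $\rho=(t,\bm r)$ be a class, let $\bm b\in\Q^k$, and let $F$ be a densely encoded rational polynomial that is convex on $P^{(t)}_{\mathrm x}$. In time $2^{O(d\log(d+1))}(|I|+\enc(F,\bm b))^{O(1)}$, one can find a rational generator $g\in G_\rho$ of polynomial length with $F(\bm x_g)+\langle\bm b,\bm u_g\rangle\le0$, or decide that no generator in $G_\rho$ satisfies this inequality.
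\end{lemma}
\begin{proof}
For a polynomial $H$, put
\[
  Y(H)\coloneqq\bigl\{\bm x\in\R^d:\text{some }\bm u\text{ satisfies }(\bm x,\bm u)\in P^{(t)}\text{ and }H(\bm x)+\langle\bm b,\bm u\rangle\le0\bigr\}.
\]
The set $Y(F)$ is compact and convex. We apply Theorem~\ref{thm:dadush} to $(Y(F)-\bm r)/m\subseteq[-M-1,M+1]^d$ to find $\bm x_g$, and then obtain $\bm u_g$ by linear programming. It remains to separate a rational point $\bar{\bm x}$ from $Y(F)$ in polynomial time.

For a set $\{\bm x:\exists\bm u,\ A\bm x+B\bm u\le\bm q\}$ with explicit data, separation is a linear program. Either $B\bm u\le\bm q-A\bar{\bm x}$ is solvable, or we find $\bm\eta\ge\bm0$ with $\bm\eta^\top B=\bm0$ and $\bm\eta^\top\bm q<\bm\eta^\top A\bar{\bm x}$, in which case $A^\top\bm\eta$ separates. This covers $P^{(t)}_{\mathrm x}$, and also $Y(H)$ for affine $H$.

If $\bar{\bm x}\notin P^{(t)}_{\mathrm x}$, we separate it from $P^{(t)}_{\mathrm x}\supseteq Y(F)$. Otherwise let $H(\bm x)\coloneqq F(\bar{\bm x})+\langle\nabla F(\bar{\bm x}),\bm x-\bar{\bm x}\rangle$. Convexity gives $H\le F$ on $P^{(t)}_{\mathrm x}$, with equality at $\bar{\bm x}$. Hence $Y(F)\subseteq Y(H)$, and $\bar{\bm x}$ lies in both sets or in neither. The answer for $Y(H)$ is therefore valid for $Y(F)$.
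\end{proof}

\begin{lemma}[Separation Oracle]\label{lem:oracle}
The set $K_\cR$ is a polyhedron of facet complexity $(D+|I|)^{O(1)}$. A strong separation query $\bar{\bm\xi}$ for $K_\cR$ can be answered in time $2^{O(d\log(d+1))}(D+|I|+\enc(\bar{\bm\xi}))^{O(1)}$, with an answer of length $(D+|I|+\enc(\bar{\bm\xi}))^{O(1)}$.
\end{lemma}
\begin{proof}
It suffices to prove these statements for $C_\cR$. Indeed, substituting $\bm c$ into the inequalities of $C_\cR$ describes $K_\cR$. If a vector separates $(\bar{\bm\xi},\bm c)$ from $C_\cR$, then its first $D+2$ entries separate $\bar{\bm\xi}$ from $K_\cR$.

For fixed $(t_g,\bm x_g)$, the column $\bm a_g$ is affine in $\bm u_g$. Thus $C_\cR$ is spanned by the slack vectors and the finitely many \emph{vertex columns}, for which $\bm u_g$ is a vertex of its fiber. All these vectors have encoding length at most a known $\nu=(D+|I|)^{O(1)}$. By Theorem~\ref{thm:gls}, we only need a pricing oracle.

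Let $\bm\pi\in\Z^{D+2+h}$. If one of its last $2+h$ entries is negative, output the corresponding slack vector. Otherwise, on each class $\rho=(t,\bm r)\in\cR$ we have
\[
  \langle\bm\pi,\bm a_g\rangle=F_\rho(\bm x_g)+\langle\bm b_\rho,\bm u_g\rangle\qquad(g\in G_\rho),
\]
where $F_\rho$ is an affine function plus nonnegative multiples of $f^{(t)}$ and $\|\cdot\|_2^2$. In particular, $F_\rho$ is convex on $P^{(t)}_{\mathrm x}$. If $\bm\pi$ is negative somewhere on $C_\cR$, then it is negative on a vertex column. Its value there is at most $-2^{-\nu}$, because the entries of that column have a common denominator of at most $2^\nu$. We therefore apply Lemma~\ref{lem:search} to $F_\rho+2^{-\nu}$ and $\bm b_\rho$ for each $\rho\in\cR$. If it finds a generator $g$, we output $\bm a_g$. If it finds none, $\bm\pi$ is nonnegative on $C_\cR$.
\end{proof}

\subsection{Finding the Optimum and Reading Off the Generators}

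\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z$ be the union of the sets $K_\cR\cap\Z^{D+2}$ over all candidates $\cR$. The algorithm has three steps.
\begin{enumerate}
\item Compute $\gamma^\star\coloneqq\inf\{\gamma:(\bm s,\gamma,\sigma)\in Z\}$. Report infeasibility if $\gamma^\star=+\infty$ and unboundedness if $\gamma^\star=-\infty$.
\item Otherwise, find a point $(\bm s,\gamma^\star,\sigma^\star)\in Z$ with $\sigma^\star$ as small as possible, together with its candidate $\cR$. Write $\bm s_\rho=(\bm z_\rho,n_\rho)$.
\item For the classes $\rho=(t_\rho,\bm r_\rho)\in\cR$ with $n_\rho>0$, set $\bm x_\rho\coloneqq\bm z_\rho/n_\rho$. By linear programming, find rational vectors $\bm u_\rho$ with
\begin{equation}\label{eq:lp}
  (\bm x_\rho,\bm u_\rho)\in P^{(t_\rho)}\quad\text{for each such }\rho,\qquad
  \sum_{\rho:\,n_\rho>0}n_\rho W^{(t_\rho)}(\bm x_\rho,\bm u_\rho,1)\le\bm c .
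\end{equation}
Output the generators $(t_\rho,\bm x_\rho,\bm u_\rho)$ with multiplicities $n_\rho$, and their aggregates.
\end{enumerate}

\emph{The optimal value.}
Let $\gamma\in\Z$. If $\gamma$ occurs in a point of $Z$, then some relaxed solution has cost at most $\gamma$. By Lemma~\ref{lem:exact}, so does some feasible solution of~\eqref{eq:main}. Conversely, if~\eqref{eq:main} has a feasible solution of cost at most $\gamma$, then Lemma~\ref{lem:exact} gives one supported on a candidate, so $\gamma$ occurs in a point of $Z$. Since feasible solutions have integer costs, $\gamma^\star$ is the optimal value of~\eqref{eq:main}, including the cases $\pm\infty$.

\emph{The output.}
Suppose that $\gamma^\star$ is finite, and let $\bm\theta^0$ be a merged minimizer from Lemma~\ref{lem:exact} for $\gamma^\star$. It has integer potential and is supported on a candidate, so $\sigma^\star\le\pot(\bm\theta^0)$. Also $\sigma^\star\ge0$, so Step~2 finds a point. Let $\bm\theta$ be a relaxed solution satisfying~\eqref{eq:witness} for this point; we may take it to be merged. Then
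\[
  \cost(\bm\theta)\le\gamma^\star\qquad\text{and}\qquad\pot(\bm\theta)\le\sigma^\star\le\pot(\bm\theta^0),
\]
so $\bm\theta$ is itself a merged minimizer. By Lemma~\ref{lem:exact}, it has integer weights and is therefore optimal for~\eqref{eq:main}. Since $m$ is even, the lemma also shows that $\bm\theta$ has at most one generator in each class. If $n_\rho>0$, that generator has multiplicity $n_\rho$ and integer coordinates $\bm z_\rho/n_\rho$. Hence each $\bm x_\rho$ is integral, and the continuous coordinates of $\bm\theta$ show that~\eqref{eq:lp} is feasible. Costs do not depend on the continuous coordinates, so every solution of~\eqref{eq:lp} gives an optimal solution of~\eqref{eq:main}. It has at most $m=2^d$ generators per type.

\emph{The running time.}
For each of the at most $2^{\tau d^22^d}$ candidates, Steps~1 and~2 apply Corollary~\ref{cor:ip} to $K_\cR$ and to $K_\cR\cap\{\gamma=\gamma^\star\}$, in dimension $D+2$. By Lemma~\ref{lem:oracle} and Theorem~\ref{thm:size}, both the length of $\gamma^\star$ and the facet complexities are $(D+|I|)^{O(1)}$. Each application thus takes time $2^{O(D\log D)}|I|^{O(1)}$. This also bounds the number and length of its queries, so answering them by Lemma~\ref{lem:oracle} leaves a bound of the same form. Step~3 takes time $(D+|I|)^{O(1)}$. Finally,
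\[
  \tau d^22^d+D\log D=O\bigl(\tau d2^d(d+\log\tau)\bigr)\le\tau\log(\tau+1)\,2^{O(d)}.\qedhere
\]
\end{proof}

\begin{remark}[Other subroutines]
In \cite[Assumption~3]{JOS26}, the properties needed of the costs are listed abstractly: Jensen's inequality at lattice points, exact evaluation with a magnitude bound, and a common denominator. Our proof uses more than this only in Lemma~\ref{lem:search}. For such costs, the pricing routine of \cite[Section~B.1]{JOS26} can replace that lemma, and the rest is unchanged. Separately, replacing Theorem~\ref{thm:dadush} by the singly exponential algorithm in a recent preprint of Luo~\cite[Theorem~E.1]{Luo26} would remove the factor $\log(\tau+1)$, both here and in~\cite{JOS26}.
\end{remark}

\section{Declaration of Generative AI Use}
The proof and the text of this paper were produced by Claude, an AI model.

\end{document}
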